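\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kmax}{\kappa_{\max}}

\begin{document}

\title{A Leave-One-Out Proof of the 1/R Law for Kurtosis Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixing many sources with comparable weights erodes the kurtosis on which much of Independent Component Analysis (ICA) relies. Bi, Xiao, Bai, and Calhoun quantified this loss: a standardized mixture with weights $w_j$ satisfies $|\kappa(y)|\le\kmax\sum_j w_j^4$, which gives a sharp $1/R$ rate for $R$ balanced sources. We prove their theorem in full, from the definition of kurtosis, by expanding one binomial cube and summing over the sources. The proof needs no cumulants, no counting of index patterns, and no induction. Its ingredients are classical, and the saving over the best elementary arguments, which are already short, is modest.
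\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA) separates a linear mixture by exploiting the non-Gaussianity of its sources~\cite{Comon}, often measured by excess kurtosis~\cite{HO2000}. No standardized mixture has larger absolute excess kurtosis than its most extreme source~\cite[Thm.~2]{Miettinen}. The main theorem of Bi \emph{et al.}~\cite[Thm.~1]{Bi} gives a rate: when $R$ sources carry comparable weights, at most an $O(1/R)$ fraction of that contrast remains.

All the probability in this theorem lies in the classical identity
\begin{equation}\label{eq:identity}
\kappa(y)=\sum_j w_j^4\,\kappa(s_j).
\end{equation}
The proof in~\cite{Bi} quotes it from the theory of cumulants, which Forr\'e~\cite[Sec.~3]{Forre} develops in full for ICA. The usual elementary alternatives either expand a fourfold sum, as in~\cite[App.~G]{Ma}, or prove additivity for two summands and induct.

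Here we isolate one source and treat all the others as a single variable. This is Stein's \emph{leave-one-out} device~\cite{Stein}, \cite[Sec.~3.1]{Ross}, applied to the test function $t^3$. The closest earlier argument is that of Goldstein and Reinert~\cite[Lemma~2.1, parts 4 and 5]{GR}, whose zero-bias construction uses the same device and also implies~\eqref{eq:identity}. Our intermediate formula~\eqref{eq:one} is known as well, from the convergence analysis of FastICA by Hyv\"arinen and Oja~\cite{HO1997}. We claim neither the device nor the formulas, and we assume none of these results. This letter provides:
\begin{itemize}
\item[(i)] A \emph{self-contained proof} of all three assertions of the redundancy law (Theorem~\ref{thm:main}) from one four-term expansion.
\item[(ii)] The \emph{screening and purification bounds} of~\cite{Bi} (Corollaries~\ref{cor:width} and~\ref{cor:pur}), which thereby also become free of cumulants.
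\item[(iii)] A \emph{comparison} with the known proofs (Section~\ref{sec:compare}), identifying the steps that are removed.
\end{itemize}

\section{Model and Main Results}

\subsection{Setup and Notation}

We use the noiseless model $x=As$ of~\cite{Bi}. The matrix $A\in\mathbb{R}^{p\times k}$ has columns $a_j$ and may have any rank. The sources $s_j$ are independent, with $\E s_j=0$, $\E s_j^2=1$, and $\E s_j^4<\infty$, so every expectation below is finite. A centered variable $v$ of variance one has excess kurtosis $\kappa(v):=\E v^4-3$.

Fix $u\in\mathbb{R}^p$ with $A^\top u\ne0$, and number the sources so that $a_j^\top u\neq0$ exactly for $j\le R$. Sums and maxima run over $1,\dots,R$ unless marked otherwise. Since $\mathrm{Var}(u^\top x)=\|A^\top u\|_2^2$, the standardized projection is
\[
y:=\frac{u^\top x}{\sqrt{\mathrm{Var}(u^\top x)}}=\sum_j w_js_j,
\qquad w_j:=\frac{a_j^\top u}{\|A^\top u\|_2},
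\]
and $\sum_j w_j^2=1$. Put $\kmax:=\max_j|\kappa(s_j)|$.

\subsection{Redundancy Law}

\begin{theorem}[Redundancy bound of Bi \emph{et al.}]\label{thm:main}
Every standardized projection satisfies
\begin{equation}\label{eq:general}
|\kappa(y)|\le\kmax\sum_j w_j^4 .
\end{equation}
If the weights are balanced, meaning $\max_j w_j^2\le c_b/R$, then
\begin{equation}\label{eq:balanced}
|\kappa(y)|\le\frac{c_b\,\kmax}{R}.
\end{equation}
If $w_j^2=1/R$ and $\kappa(s_j)=\kappa_0$ for every $j$, then $|\kappa(y)|=|\kappa_0|/R$, so the rate cannot be improved.
\end{theorem}

\begin{proof}
Fix $j$ and write $y=w_js_j+r$. The remainder $r$ is independent of $s_j$, with mean $0$ and variance $1-w_j^2$. In the expansion
\[
s_jy^3=w_j^3s_j^4+3w_js_j^2r^2+3w_j^2s_j^3r+s_jr^3,
\]
the last two terms have mean zero, because $\E r=\E s_j=0$. Hence
\begin{equation}\label{eq:one}
\begin{split}
\E[s_jy^3]&=w_j^3\,\E s_j^4+3w_j(1-w_j^2)\\
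&=3w_j+w_j^3\,\kappa(s_j).
\end{split}
\end{equation}
Multiplying by $w_j$ and summing over $j$ gives $\E y^4=3+\sum_jw_j^4\kappa(s_j)$, which is~\eqref{eq:identity}.

The triangle inequality now yields~\eqref{eq:general}. Summing $w_j^4\le(c_b/R)\,w_j^2$ yields~\eqref{eq:balanced}. In the last case, each of the $R$ terms of~\eqref{eq:identity} equals $\kappa_0/R^2$.
\end{proof}

The second paragraph of the proof is the deduction made in~\cite{Bi}, and the two corollaries below also follow that paper.

\begin{corollary}[Effective width and screening]\label{cor:width}
With $R_{\mathrm{eff}}:=1/\sum_jw_j^4$, one has $|\kappa(y)|\le\kmax/R_{\mathrm{eff}}$. If the weights are balanced and $|\kappa(y)|$ exceeds a noise level $\sigma_0/\sqrt T>0$, then $R<c_b\kmax\sqrt T/\sigma_0$.
\end{corollary}
\begin{proof}
The first claim restates~\eqref{eq:general}. For the second, \eqref{eq:balanced} gives $\sigma_0/\sqrt T<c_b\kmax/R$.
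\end{proof}

\subsection{Purification}

When the source kurtoses agree in sign, the terms of~\eqref{eq:identity} cannot cancel. This gives the lower bound of~\cite[Thm.~2]{Bi}.

\begin{corollary}[Purification bound]\label{cor:pur}
Let $\mathcal M$ index $m$ sources whose kurtoses share a sign. If $y_{\mathrm{pur}}=\sum_{j\in\mathcal M}\tilde w_js_j$ with $\sum_{j\in\mathcal M}\tilde w_j^2=1$, then
\[
|\kappa(y_{\mathrm{pur}})|\ge\frac1m\min_{j\in\mathcal M}|\kappa(s_j)|.
\]
\end{corollary}
\begin{proof}
The derivation of~\eqref{eq:identity} applies to any unit weight vector, so $|\kappa(y_{\mathrm{pur}})|=\sum_{j\in\mathcal M}\tilde w_j^4|\kappa(s_j)|$. Cauchy--Schwarz gives $1\le m\sum_{j\in\mathcal M}\tilde w_j^4$.
\end{proof}

\section{Comparison with Known Proofs}\label{sec:compare}

All the routes below use additivity of variance to standardize $y$, and all finish in the same way once~\eqref{eq:identity} is available. We therefore compare the work needed to reach~\eqref{eq:identity}. Above, that work is one cube with four terms, followed by a sum over one index.

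\textbf{Cumulants.}
The appeal to vanishing cross-cumulants in~\cite{Bi} takes one line, but the quoted fact contains~\eqref{eq:identity}. Its standard proof differentiates the characteristic function four times, takes a logarithm near the origin, identifies the fourth cumulant with $\kappa$, and compares Taylor coefficients~\cite[Sec.~3.3]{Forre}. Our proof has no analytic step.

\textbf{Full expansion.}
Expanding $y^4$ over all sources produces five patterns of indices: $4$, $3{+}1$, $2{+}2$, $2{+}1{+}1$, and $1{+}1{+}1{+}1$. One discards three patterns, counts the pairings of type $2{+}2$, and rewrites the off-diagonal sum $\sum_{i\ne j}w_i^2w_j^2$. Our proof never expands $r^3$, so the classification, the count, and the double sum all disappear.

\textbf{Two summands and induction.}
This is the simplest alternative we know. Partial sums do not have unit variance, so one first extends $\kappa$ to $K(X):=\E X^4-3(\E X^2)^2$. For independent centered $X$ and $Y$, one expands $\E(X+Y)^4$ into five terms and $(\E X^2+\E Y^2)^2$ into three, and finds $K(X+Y)=K(X)+K(Y)$. Induction and the scaling rule $K(cX)=c^4K(X)$ then give~\eqref{eq:identity}; both rules are stated in~\cite{HO2000}. Our proof replaces the two expansions by one and drops the auxiliary functional, its scaling rule, and the induction.

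\textbf{Replacement arguments.}
The zero-bias route~\cite{GR} must establish that a transformed law exists, and then realize it by replacing a randomly indexed summand. Lindeberg's method swaps the sources for Gaussians one at a time, and uses the Gaussian fourth moment and the stability of Gaussians under sums. Our proof introduces no random variable beyond the remainder $r$.

\section{Conclusion}

The $1/R$ law, with its constant and its equality case, follows from correlating each source with the cube of the mixture. Only finite fourth moments are required, and the sources may be skewed, discrete, or differently distributed. A reader who takes cumulant additivity for granted will find nothing to shorten in~\cite{Bi}. The gain is in the complete argument, whose probabilistic content reduces to the single computation~\eqref{eq:one}.

\end{document}
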